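# Coordinate-wise Crossover of Uniform Random Parents on Polytopes: Worst-Case Feasibility in the Best Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary pattern search recombines two points by exchanging coordinates, and under general linear constraints the child may be infeasible. We ask how far a linear change of variables can repair this. Let the parents be independent and uniform in a bounded, full-dimensional polytope in $\mathbf R^n$, and let them exchange $k\le n/2$ coordinates. We prove that, with the best basis on the worst polytope, the child is feasible with probability $\binom nk^{-1/2}e^{O(k)}$. Exchanging a random set of $k$ principal coordinates achieves this rate on every polytope, and one polytope with $2n$ two-sided constraints permits no better rate in any basis. On a second polytope, for large $n$, uniform crossover is feasible with exponentially small probability in every basis. The lower bound rests on a new inequality, which we derive from Letwin's recent third-moment bound: an isotropic log-concave vector, smoothed by Gaussian noise of variance $t$, has Fisher information at most $31n/\sqrt t$.

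## 1 Introduction

Evolutionary pattern search algorithms (EPSAs) are real-coded evolutionary algorithms that Hart [8] formulates for problems

$$\begin{array}{ll}\min & f(x)\\ \text{subject to} & x\in\Omega=\{x\in\mathbf R^n\mid l\le Ax\le u\},\end{array}\tag{1}$$

with $A$ rational. His framework admits only coordinate-wise crossover, in which each coordinate of the child is copied from one of two parents. On a box such a child is always feasible. For general $A$, Hart observes that it is likely to be infeasible, and he lists the design of recombination operators among the unresolved issues. He also recommends drawing the initial population uniformly from $\Omega$.

Crossover depends on the coordinates, but the problem class does not. A rational substitution $x=Bz$ turns (1) into another problem of the same form, and on a parallelepiped crossover can be nearly useless in one basis and perfect in another. This suggests a question. *Does every polytope have coordinates in which two members of the initial population have a good chance of producing a feasible child?*

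Let $p_{n,k}$ be this chance when $k\le n/2$ coordinates are exchanged, for the best basis on the worst bounded, full-dimensional polytope. Our main result is that

$$\Big(\frac{ck}{n}\Big)^{k/2}\le p_{n,k}\le\Big(\frac{Ck}{n}\Big)^{k/2}\tag{2}$$

for absolute constants $c,C>0$. The analysis has three parts, all for independent uniform parents.

- **Decorrelation suffices.** The lower bound holds, on average over the exchanged set, in every basis in which the coordinates of a uniform point are uncorrelated.
- **No basis does better.** The upper bound holds for all $k$ and all bases, orthogonal or not, on one polytope with $2n$ two-sided constraints.
- **Uniform crossover cannot be repaired.** For large $n$ there is a polytope on which it is feasible with probability at most $e^{-cn}$ in every basis.

The sensitivity of genetic algorithms to rotations is well documented [17], and crossover in the eigenbasis of the population covariance is an established heuristic [7]. Our bounds show that, with the exact covariance, this heuristic is worst-case optimal for feasibility up to a factor $e^{O(k)}$. We know of no earlier study of $p_{n,k}$.

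Section 2 defines the model and reviews related results in convex geometry. Sections 3, 4 and 5 treat the three parts in order.

## 2 Coordinate-wise Crossover

Let $\Omega\subset\mathbf R^n$ be a convex body, and let $X,Y$ be independent and uniform in $\Omega$. A *mask* is a set $S\subset\{1,\dots,n\}$. We write $x_S$ for the restriction of $x$ to $S$ and $D_S$ for the corresponding coordinate projection. Crossover with mask $S$ in the basis $B$ produces the child $X+P(Y-X)$, where $P=BD_SB^{-1}$. Every linear projection arises in this way. Define

$$p(\Omega,P)=\Pr\big(X+P(Y-X)\in\Omega\big),\qquad p_{n,k}=\inf_\Omega\ \sup_{P^2=P,\ \operatorname{rank}P=k}p(\Omega,P),$$

where the infimum is over bounded, full-dimensional domains of the form (1).

Exchanging the parents gives $p(\Omega,P)=p(\Omega,I-P)$, so we take $1\le k\le n/2$. The child has a density, so $p$ is continuous in $P$ and rational bases give the same supremum. If $\Omega\subset K$ are convex bodies, then

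$$p(\Omega,P)\le(\operatorname{vol}K/\operatorname{vol}\Omega)^2\,p(K,P).\tag{3}$$

This lets us replace a convex body by a rational polytope.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. A random vector $X$ with density $e^{-\psi}$ is *log-concave* if $\psi$ is convex, and *isotropic* if it has mean zero and covariance $I$. Its entropy is $h(X)=\mathbf E\psi(X)$. For smooth $\psi$, its Fisher information is $J(X)=\mathbf E|\nabla\psi(X)|^2$.

We use the following standard facts (see [18, 21]). Let $X$ be log-concave in $\mathbf R^n$, let $G$ be an independent standard Gaussian vector, and let $X^t=X+\sqrt t\,G$ have density $e^{-\psi_t}$. Then $0\preceq\nabla^2\psi_t\preceq I/t$, and any bound $\nabla^2\psi\preceq\beta I$ is inherited by $\psi_t$. Further,

$$h(X^t)-h(X)=\frac12\int_0^tJ(X^s)\,ds,\qquad \frac d{dt}J(X^t)=-\mathbf E\|\nabla^2\psi_t(X^t)\|_F^2 .\tag{4}$$

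Stam's inequality states that $h\ge\frac n2\log(2\pi en/J)$ for smooth densities on $\mathbf R^n$.

### 2.1 Previous Results

We rely on three theorems about log-concave vectors. The first comes from a 2026 preprint and is used only in Section 3.

**Theorem 1 ([15], Theorem 1.2 and the proof of Theorem 1.1)** *If $Z$ is isotropic and log-concave, then $\|\mathbf E[\langle Z,v\rangle ZZ^T]\|_F^2\le8|v|^2$ for every $v$.*

**Theorem 2 (the slicing theorem [12])** *A log-concave density on $\mathbf R^k$ with covariance $\Sigma$ is bounded by $C^k(\det\Sigma)^{-1/2}$.*

**Theorem 3 ([4])** *If $Z$ has a log-concave density $\rho$ on $\mathbf R^n$, then for $0\le r\le n$,*
$$\Pr\big(|\log\rho(Z)+h(Z)|\ge r\big)\le3e^{-cr^2/n}.$$

Known results already bear on the lower bound in (2). For $k=1$ it is a matter of surface area. For $k$ proportional to $n$ it follows from Theorem 2, in the entropy form given by Bobkov and Madiman [5]. In between, one can combine the Rogers–Shephard inequality [16] with bounds on the mean norm of an isotropic body [3]. That argument requires a random rotation and loses a factor $(\log n)^{O(k)}$. Section 3 removes both the rotation and the loss.

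Two recent papers consider nearby quantities. Arnese and Lacker [1] study dependence within a small set of coordinates, whereas crossover involves the dependence between that set and all the other coordinates. The preprint [22] constructs a density of small Fisher information inside an isotropic body, whereas we must control the smoothed uniform density itself.

For the upper bound, the closest result is Ball's body with uniformly large hyperplane shadows [2]. Large shadows are not enough here, since a body may have short chords in a direction simply because it is thin in that direction. Section 4 modifies Ball's construction so that the covariance is also bounded below.

## 3 Analysis for Uncorrelated Coordinates

### 3.1 Overview

Call a random mask of size $k$ *fair* if it is independent of the parents and contains each index with probability $k/n$. Uniformly random subsets are fair, and so are uniformly random cyclic intervals of length $k$.

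**Theorem 4** *Let $\Omega$ be a convex body whose uniform distribution has uncorrelated coordinates, and let $S$ be a fair mask of size $k\le n/2$. Then*
$$\mathbf E\,p(\Omega,D_S)\ \ge\ \exp\big(\mathbf E\log p(\Omega,D_S)\big)\ \ge\ \Big(\frac{k}{5300\,n}\Big)^{k/2}.$$

The principal axes of any convex body satisfy the hypothesis. Summing over masks shows that the expected number of feasible children is at least $(n/(5300k))^{k/2}$. This is exponentially large when $k$ is a small fixed fraction of $n$.

The child has the law of $X$ with the dependence between $X_S$ and $X_{S^c}$ removed. We therefore bound their mutual information, using the following inequality.

**Theorem 5** *If $X$ is isotropic and log-concave in $\mathbf R^n$, then for all $t>0$,*
$$J(X^t)\le\frac{31n}{\sqrt t}\qquad\text{and}\qquad h(X^t)-h(X)\le31n\sqrt t .$$

The elementary bound is $J(X^t)\le n/t$. The improvement to $n/\sqrt t$ is what produces the exponent $k/2$ in Theorem 4, and the cube shows that this order is sharp for $t\le1$. At $t=1$, Theorem 5 gives $h(X)\ge h(G)-31n$, which is the entropy form of the slicing theorem.

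### 3.2 Proofs

The first lemma uses Eldan's stochastic localization [6]. Klartag and Lehec [13] use Theorem 1 to control the log-determinant of the covariance along this process, and we make the same calculation. The new step is to steer the process by a given martingale $M$. The covariance then degrades in proportion to $\mathbf E|M|^2$, which may be much smaller than $n$.

**Lemma 1** *Let $\mu$ be a compactly supported, isotropic, log-concave measure. Let $W$ be a standard Brownian motion in $\mathbf R^n$ for a filtration $\{\mathcal F_s\}$. Let $N_s$ be a continuous adapted process of symmetric matrices with operator norm at most one, and put $M=\int_0^1N_s\,dW_s$. Then there is a bounded random vector $a$ such that*

1. *$\mathbf E[a\mid\mathcal F_0]=0$,*
2. *$\mathbf E\varphi(a)\le\int\varphi\,d\mu$ for every convex $\varphi:\mathbf R^n\to\mathbf R$,*
3. *$\mathbf E\langle M,a\rangle\ge\frac19\mathbf E|M|^2$.*

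**Proof.** Put $m=\mathbf E|M|^2=\mathbf E\int_0^1\|N_s\|_F^2\,ds$. We may assume that $m>0$. Let $\delta=1/(2\sqrt5)$. Consider the probability measures

$$\mu_s(dx)\propto\exp\big(\langle\theta_s,x\rangle-\tfrac12\langle Q_sx,x\rangle\big)\,\mu(dx)$$

with mean $a_s$ and covariance $\Sigma_s$, where $\theta_0=0$, $Q_0=0$ and

$$d\theta_s=\Gamma_s\,dW_s+\Gamma_s\Gamma_s^Ta_s\,ds,\qquad dQ_s=\Gamma_s\Gamma_s^T\,ds,\qquad\Gamma_s=\delta\,\Sigma_s^{-1/2}N_s .$$

Let $\Phi_s=\operatorname{tr}\Sigma_s-\log\det\Sigma_s-n$, which is nonnegative and starts at zero. Let $\tau$ be the minimum of $1$ and the first time that $\Phi_s=R$. The coefficients are locally Lipschitz in $(\theta,Q)$ and are bounded while $\Phi_s\le R$. Hence the solution exists up to time $\tau$, and the stopped stochastic integrals below are martingales.

Itô's formula gives $d\mu_s(x)=\mu_s(x)\langle x-a_s,\Gamma_s\,dW_s\rangle$, and therefore

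$$da_s=\delta\,\Sigma_s^{1/2}N_s\,dW_s,\qquad\Sigma_s^{-1/2}(d\Sigma_s)\Sigma_s^{-1/2}=\delta\,T_s(N_s\,dW_s)-\delta^2N_s^2\,ds .$$

Here $T_s(v)=\int\langle z,v\rangle zz^T\,\mu_s(dx)$ with $z=\Sigma_s^{-1/2}(x-a_s)$. Take $a=a_\tau$. Property 1 is immediate. Property 2 follows from $\mathbf E\mu_\tau=\mu$ and Jensen's inequality.

The drift of $\operatorname{tr}\Sigma_s$ is nonpositive. By Theorem 1, the drift of $-\log\det\Sigma_s$ is

$$\delta^2\|N_s\|_F^2+\frac{\delta^2}2\sum_i\|T_s(N_se_i)\|_F^2\le5\delta^2\|N_s\|_F^2 .$$

Thus $\mathbf E\Phi_{s\wedge\tau}\le5\delta^2m=m/4$ for all $s\le1$. In particular, $\Pr(\tau<1)\le m/(4R)$.

Since $(\sqrt\lambda-1)^2\le\lambda-1-\log\lambda$ for $\lambda>0$, we have $\|\Sigma_s^{1/2}-I\|_F^2\le\Phi_s$. Also $\|N_s^2\|_F\le\|N_s\|_F$. By the Cauchy–Schwarz inequality,

$$\mathbf E\langle M,a\rangle=\delta\,\mathbf E\int_0^\tau\operatorname{tr}\big(\Sigma_s^{1/2}N_s^2\big)\,ds\ \ge\ \delta\,\mathbf E\int_0^\tau\|N_s\|_F^2\,ds-\delta\sqrt{m/4}\,\sqrt m .$$

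As $R\to\infty$ the right side tends to $m/(4\sqrt5)>m/9$. Hence property 3 holds for large $R$. ■

**Proof.[Theorem 5]** Fisher information is lower semicontinuous under weak convergence. By truncating and renormalizing, it therefore suffices to prove the first bound when the law $\mu$ of $X$ has compact support.

Realize $\{X^r\}_{r\ge0}$ as a Brownian motion started at $X$. Fix $t$, and put $\xi_s=X^{(2-s)t}$ for $0\le s\le1$. By time reversal [9], there is a Brownian motion $W$ in the filtration of $\xi$ such that

$$d\xi_s=-t\,v_s\,ds+\sqrt t\,dW_s,\qquad v_s=\nabla\psi_{(2-s)t}(\xi_s).$$

The heat equation reads $\partial_r\psi_r=\frac12\Delta\psi_r-\frac12|\nabla\psi_r|^2$. With Itô's formula, this gives

$$\sqrt t\,dv_s=N_s\,dW_s,\qquad N_s=t\,\nabla^2\psi_{(2-s)t}(\xi_s),\qquad0\preceq N_s\preceq I .$$

Apply Lemma 1 to $M=\sqrt t\,(v_1-v_0)$. Since $v$ is a square-integrable martingale, $\mathbf E|M|^2=t\big(J(X^t)-J(X^{2t})\big)$. Property 1 and the convexity of $\psi_t$ give

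$$\frac{\mathbf E\langle M,a\rangle}{\sqrt t}=\mathbf E\langle\nabla\psi_t(X^t),a\rangle\le\mathbf E\langle\nabla\psi_t(X^t),X^t\rangle+\mathbf E\psi_t(a)-\mathbf E\psi_t(X^t).$$

The first term on the right equals $n$, by integration by parts. Property 2 and Jensen's inequality give $\mathbf E\psi_t(a)\le\mathbf E\psi_t(X)\le\mathbf E\psi_t(X^t)$. Property 3 now yields

$$J(X^t)-J(X^{2t})\le9n/\sqrt t .$$

Sum this inequality over $t,2t,4t,\dots$. Since $J(X^r)\le n/r\to0$ and $9/(1-2^{-1/2})<31$, the first bound follows. The second follows from (4). ■

**Proof.[Theorem 4]** Crossover commutes with translations and with rescalings of the axes, so we may assume that $X$ is isotropic. Fix $S$, and let $\rho,\rho_S,\rho_{S^c}$ be the densities of $X,X_S,X_{S^c}$. The child has density $\rho_S\rho_{S^c}$. By Jensen's inequality,

$$-\log p(\Omega,D_S)=-\log\mathbf E\frac{\rho_S(X_S)\rho_{S^c}(X_{S^c})}{\rho(X)}\le h(X_S)+h(X_{S^c})-h(X).$$

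The Gaussian maximizes entropy for a given covariance, so $h(X_S)\le\frac k2\log(2\pi e)$. Adding independent noise increases entropy, so

$$h(X_{S^c})\le h(X^t_{S^c})=h(X^t)-h(X^t_S\mid X^t_{S^c}).$$

The conditional laws of $X_S^t$ given $X^t_{S^c}$ have average Fisher information $J_S=\sum_{i\in S}\mathbf E(\partial_i\psi_t(X^t))^2$. Stam's and Jensen's inequalities give $h(X^t_S\mid X^t_{S^c})\ge\frac k2\log(2\pi ek/J_S)$. Together with Theorem 5, these bounds give

$$-\log p(\Omega,D_S)\le31n\sqrt t+\frac k2\log\frac{J_S}k .$$

For a fair mask, $\mathbf EJ_S/k=J(X^t)/n\le31/\sqrt t$. Take $\sqrt t=k/(62n)$ and average over $S$. Then

$$-\mathbf E\log p(\Omega,D_S)\le\frac k2\log\frac{1922\,e\,n}{k},$$

and $1922\,e<5300$. ■

## 4 Analysis for Arbitrary Coordinates

### 4.1 Overview

A basis tailored to the constraints can be much better than an arbitrary decorrelating basis, as a rotated cube shows. The next theorem shows that this freedom does not improve the worst-case rate.

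**Theorem 6** *There is an absolute constant $C$ with the following property. For every $n\ge2$ there is $A\in\mathbf Q^{2n\times n}$ such that $\Omega=\{x\mid-\mathbf 1\le Ax\le\mathbf 1\}$ is bounded and*
$$p(\Omega,P)\le(Ck/n)^{k/2}$$
*for every $k\geq1$ and every projection $P$ of rank $k$.*

Since $(n/k)^k\le\binom nk\le(en/k)^k$, Theorems 4 and 6 give our main result.

**Corollary 1** *The bounds (2) hold for $1\le k\le n/2$. Equivalently, $p_{n,k}=\binom nk^{-1/2}e^{O(k)}$, with an absolute implied constant.*

### 4.2 Proofs

We first bound the covariance of a polytope from below in terms of its logarithmic barrier. The derivative estimate in the proof is the strong self-concordance of that barrier [14].

**Lemma 2** *Let $X$ be uniform in a bounded, full-dimensional polytope $\{x\mid s_i(x)\ge0\text{ for all }i\}$, where $s_i(x)=b_i-\langle a_i,x\rangle$ and $a_i\neq0$. Let $H(x)=\sum_ia_ia_i^T/s_i(x)^2$. Then*
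$$\operatorname{Cov}(X)\succeq\tfrac14\,\mathbf E\big[H(X)^{-1}\big].$$

**Proof.** Fix $\theta\ne0$. On the interior of the polytope put

$$V=H^{-1}\theta,\qquad q=\langle\theta,V\rangle=|H^{1/2}V|^2=\sum_i\langle a_i,V\rangle^2/s_i^2 .$$

The function $q$ is bounded. Let $R$ be the matrix with rows $a_i^TH^{-1/2}/s_i$, so that $R^TR=I$, and let $\Lambda=\operatorname{diag}(\langle a_i,V\rangle/s_i)$. Differentiating $HV=\theta$ gives

$$H^{1/2}(DV)H^{-1/2}=-2R^T\Lambda R .$$

Hence $\operatorname{tr}((DV)^2)\le4\|\Lambda\|_F^2=4q$. The same identity shows that $\operatorname{div}V$ is bounded, and that $|H^{1/2}U|$ is bounded for the field $U=(\operatorname{div}V)V-(DV)V$. Direct calculation gives $\operatorname{div}U=(\operatorname{div}V)^2-\operatorname{tr}((DV)^2)$.

Since $|\langle a_i,U\rangle|\le s_i|H^{1/2}U|$, the flux of $U$ out of $\{x\mid s_i(x)\ge\epsilon\text{ for all }i\}$ tends to zero with $\epsilon$. The same holds for the field $\langle\theta,x-\mathbf EX\rangle V$. The divergence theorem therefore gives

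$$\mathbf E(\operatorname{div}V)^2=\mathbf E\operatorname{tr}((DV)^2)\le4\,\mathbf Eq,\qquad\mathbf Eq=-\mathbf E\big[\langle\theta,X-\mathbf EX\rangle\operatorname{div}V\big].$$

By the Cauchy–Schwarz inequality, $\mathbf Eq\le4\operatorname{Var}\langle\theta,X\rangle$. ■

As in Ball [2], we take facet normals of Kashin type and position the facets by maximizing a volume. We add lower bounds on the slab widths, which allows us to apply Lemma 2.

**Lemma 3** *There are absolute constants $b,\sigma>0$ such that, for all large $n$, some convex body $K\subset\mathbf R^n$ is an intersection of $2n$ centered slabs and satisfies*

1. *$\operatorname{vol}(K\cap(K+y))\le e^{-b\sqrt n|y|}\operatorname{vol}K$ for all $y$,*
2. *$\operatorname{Cov}(X)\succeq\sigma^2I$ for $X$ uniform in $K$.*

**Proof.** Let $m=2n$. By Kashin's theorem [11], there are an absolute $\gamma\in(0,1)$ and an $n$-dimensional subspace $F\subset\mathbf R^m$ such that $\|y\|_1\ge\gamma\sqrt m\,|y|$ for all $y\in F\cup F^\perp$. We identify $F$ isometrically with $\mathbf R^n$.

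Call $S\subset\{1,\dots,m\}$ *small* if $|S|\le\gamma^2m/4$. For small $S$ and $y\in F\cup F^\perp$, the Cauchy–Schwarz inequality gives

$$\sqrt m\,|y_{S^c}|\ge\|y_{S^c}\|_1\ge\tfrac\gamma2\sqrt m\,|y| .\tag{5}$$

Let $\Pi$ be the orthogonal projection onto $F$, and let $z$ be supported on a small set $S$. The vector $z-\Pi z\in F^\perp$ agrees with $-\Pi z$ off $S$. Thus (5) gives $|z-\Pi z|\le\frac2\gamma|\Pi z|$, and so

$$|z|\le\tfrac3\gamma|\Pi z| .\tag{6}$$

For large $n$, singletons are small. The numbers $c_i=|\Pi e_i|^2$ then lie in $[\gamma^2/9,1]$, and they sum to $n$.

*Choice of the widths.* For $w\in[1,\infty)^m$, let $K_w=\{y\in F\mid|y_i|\le w_i\text{ for all }i\}$. This body lies in the ellipsoid $\{y\in F\mid\sum_iy_i^2/w_i^2\le m\}$. If $v\in F$ is a unit eigenvector of this quadratic form on $F$, then its eigenvalue is $\sum_iv_i^2w_i^{-2}\ge\prod_iw_i^{-2v_i^2}$. Hence the determinant of the form is at least $\prod_iw_i^{-2c_i}$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so

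$$\log\operatorname{vol}K_w\le\frac n2\log(4\pi e)+\sum_ic_i\log w_i .\tag{7}$$

Let $\alpha=\exp(-72/\gamma^4)$. By (7), the function $\Psi(w)=\log\operatorname{vol}K_w-\alpha\sum_iw_i$ has a maximizer $w$ on $[1,\infty)^m$. Put $K=K_w$ and $S_0=\{i\mid w_i=1\}$.

Central sections of the unit-volume cube have volume at least one [20]. Thus $\Psi(w)\ge\Psi(\mathbf 1/\alpha)\ge n\log(2/\alpha)-2n$. Comparing this with (7) gives

$$\sum_i\big(\alpha w_i-c_i\log(\alpha w_i)\big)\le\frac n2\log(\pi e)+2n\le2m .$$

Every summand is nonnegative, and each summand with $i\in S_0$ is at least $8/\gamma^2$. Hence $S_0$ is small.

*Property 1.* For $y\in F$, let $g(y)=\operatorname{vol}(K\cap(K+y))/\operatorname{vol}K$. The set $K\cap(K+\epsilon y)$ is a translate of $\{z\in F\mid|z_i|\le w_i-\epsilon|y_i|/2\text{ for all }i\}$. The latter set lies in $K_{w'}$, where $w_i'=w_i-\epsilon|y_i|/2$ off $S_0$ and $w'_i=1$ on $S_0$.

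For small $\epsilon>0$ we have $w'\in[1,\infty)^m$, so $\Psi(w')\le\Psi(w)$. With (5), this gives

$$g(\epsilon y)\le\exp\big(-\tfrac12\alpha\epsilon\|y_{S_0^c}\|_1\big)\le\exp\big(-\tfrac14\alpha\gamma\epsilon\sqrt m\,|y|\big).$$

The function $g$ is log-concave and $g(0)=1$. Thus $g(y)\le g(\epsilon y)^{1/\epsilon}$, which proves property 1.

*Property 2.* Let $\delta=\gamma^2/144$, fix a unit vector $\theta\in F$, and let $S=\{i\mid|X_i|>w_i-\delta\}$. Each $X_i$ has an even log-concave density supported in $[-w_i,w_i]$. Hence $\Pr(i\in S)\le\delta/w_i\le\delta$. By Markov's inequality, with probability at least $1/2$ we have both $|S|\le4\delta m$ and $|\theta_S|\le2\sqrt\delta=\gamma/6$.

On this event $S$ is small. The restriction map $F\to\mathbf R^S$ is the adjoint of $\Pi:\mathbf R^S\to F$, so by (6) it has a right inverse of norm at most $3/\gamma$. Hence there is $y\in F$ with $y_S=0$ and $|y-\theta|\le1/2$. Both slacks of every slab outside $S$ are at least $\delta$, so $\langle H(X)y,y\rangle\le2|y|^2/\delta^2$. It follows that

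$$\langle\theta,H(X)^{-1}\theta\rangle\ge\frac{\langle\theta,y\rangle^2}{\langle H(X)y,y\rangle}\ge\frac{\delta^2}{18}.$$

Lemma 2 now gives $\operatorname{Var}\langle\theta,X\rangle\ge\delta^2/144$. ■

**Proof.[Theorem 6]** Bounded values of $n$ are covered by enlarging $C$. Otherwise take $K$ from Lemma 3, and let $P$ have range $L$ of dimension $k$. For a unit vector $v\in L$ we have $|P^Tv|\ge\langle P^Tv,v\rangle=1$. Thus the log-concave vector $PY$ has covariance at least $\sigma^2I$ on $L$, and by Theorem 2 its density is at most $(C/\sigma)^k$. Given $X$, the displacement $P(Y-X)$ obeys the same density bound. Therefore

$$p(K,P)\le\Big(\frac C\sigma\Big)^k\int_L\Pr(X+y\in K)\,dy\le\Big(\frac C\sigma\Big)^k\int_Le^{-b\sqrt n|y|}\,dy=\Big(\frac{C}{\sigma b\sqrt n}\Big)^kk!\,\omega_k ,$$

where $\omega_k$ is the volume of the unit ball in $\mathbf R^k$. Since $k!\,\omega_k\le(2\pi ek)^{k/2}$, the bound holds for $K$.

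Finally, shrink $K$ slightly and approximate its constraint matrix by a rational one. This gives $\Omega\subset K$ with at least half the volume of $K$, and (3) completes the proof. ■

## 5 Analysis for Large Masks

### 5.1 Overview

Theorem 6 is uninformative when $k\ge n/C$. This range matters for *uniform crossover*, which places each index in the mask independently with probability $1/2$. Here we need a body that is far from every product of two large factors. Szarek [19] constructs normed spaces in which all projections of intermediate rank have large norm, but a bound on norms does not control the child of typical parents.

**Theorem 7** *There are absolute constants $c,C>0$ with the following property. For every $n\geq2$ there is a bounded, full-dimensional rational polytope $\Omega\subset\mathbf R^n$ such that*
$$p(\Omega,P)\le\exp\big(C\sqrt n-ck^2/n\big)$$
*for every projection $P$ of rank $k\le n/2$.*

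The mask of uniform crossover has size between $n/4$ and $3n/4$, except with probability at most $2e^{-n/8}$. This gives the following corollary.

**Corollary 2** *For all large $n$, uniform crossover of independent uniform parents in this polytope is feasible with probability at most $e^{-cn}$ in every basis.*

### 5.2 Proofs

We may assume that $n$ is large. We first construct a smooth log-concave density with no approximate product decomposition, and then we pass to one of its level sets.

Choose a 4-regular expander on $\{1,\dots,n\}$ with edge set $\mathcal E$ [10]. Thus, for an absolute $\lambda\in(0,1]$,

$$\sum_{ij\in\mathcal E}(z_i-z_j)^2\ge\lambda\Big(\sum_iz_i^2-\frac1n\big(\textstyle\sum_iz_i\big)^2\Big)\qquad\text{for all }z\in\mathbf R^n .\tag{8}$$

For an edge $ij$ with $i<j$, let $\mathcal A_{ij}=\{e_i+e_j,\ e_i-e_j,\ e_i+2e_j\}$. In this section $X$ has density $\rho=e^{-\psi}$, where

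$$\psi(x)=\frac{|x|^2}2+\frac1{56}\sum_{ij\in\mathcal E}\ \sum_{a\in\mathcal A_{ij}}\cos\langle a,x\rangle+\text{const}.$$

Each matrix $\sum_{a\in\mathcal A_{ij}}aa^T$ has norm 7, and each vertex lies on four edges. Hence

$$\tfrac12I\preceq\nabla^2\psi\preceq2I,\qquad\|\nabla^2\partial_v\psi\|_F\le C|v|\quad\text{for all }v .\tag{9}$$

Fix a projection $P$ of rank $k\le n/2$, with range $L$ and kernel $L'$. Let $\Pi,\Pi'$ be the orthogonal projections onto $L,L'$, and put $M(x)=\Pi\,\nabla^2\psi(x)\,\Pi'$.

**Lemma 4** *We have $\mathbf E\|M(X)\|_F^2\ge ck$.*

**Proof.** A greedy coloring partitions $\mathcal E$ into at most 25 induced matchings. Fix one of them, and condition on the coordinates that it does not cover. The matched pairs $(X_i,X_j)$ are then independent, and each has a density bounded below by an absolute constant on $[0,2\pi]^2$.

Under this conditioning, $M$ is a constant plus a sum of matrix-valued trigonometric polynomials, one for each matched pair. In the polynomial for the pair $ij$, the frequencies that involve both variables come only from $\mathcal A_{ij}$. The variances of the summands add. Each is at least a constant times the variance under the uniform law on $[0,2\pi]^2$. Applying Parseval's identity and averaging over the matchings gives

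$$\mathbf E\|M(X)\|_F^2\ge c\sum_{ij\in\mathcal E}\ \sum_{a\in\mathcal A_{ij}}\|\Pi aa^T\Pi'\|_F^2 .$$

The three matrices $aa^T$ with $a\in\mathcal A_{ij}$ span the symmetric matrices supported on $\{i,j\}$. Put $\alpha_i=|\Pi e_i|^2$ and $\beta_i=|\Pi'e_i|^2$. Then $\|\Pi e_ie_i^T\Pi'\|_F^2=\alpha_i\beta_i$, and

$$\|\Pi(e_ie_j^T+e_je_i^T)\Pi'\|_F^2\ge\alpha_i\beta_j+\alpha_j\beta_i-\alpha_i\beta_i-\alpha_j\beta_j .$$

Consequently $\mathbf E\|M(X)\|_F^2\ge c\,\Theta$, where $\Theta=\sum_{ij\in\mathcal E}(\alpha_i+\alpha_j)(\beta_i+\beta_j)$.

We have $\alpha_i,\beta_i\in[0,1]$, $\sum_i\alpha_i=k$ and $\sum_i\beta_i=n-k$. The numbers $r_i=1-\alpha_i-\beta_i$ therefore sum to zero and satisfy $-r_i\le\alpha_i\beta_i$. Thus $\sum_i\max(r_i,0)\le\sum_i\alpha_i\beta_i\le\Theta$. Since $\alpha_i(1-\alpha_j)\le\alpha_i\beta_j+\max(r_j,0)$, we obtain

$$\begin{aligned}5\,\Theta&\ge\sum_{ij\in\mathcal E}\big[\alpha_i(1-\alpha_j)+\alpha_j(1-\alpha_i)\big]\\&=\sum_{ij\in\mathcal E}(\alpha_i-\alpha_j)^2+4\sum_i\alpha_i(1-\alpha_i)\ \ge\ \lambda\Big(k-\frac{k^2}n\Big)\ \ge\ \frac{\lambda k}2,\end{aligned}$$

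where the second inequality uses (8). ■

**Lemma 5** *The mutual information $\mathcal I$ between $U=PX$ and $U'=X-PX$ is at least $c_1k$, for an absolute constant $c_1\in(0,1]$.*

**Proof.** Add Gaussian noise within $L$ to form $U^s$. Write $J(U^s\mid U')$ for the average Fisher information of the conditional laws. The joint density of $(U,U')$ is proportional to $e^{-\psi(u+u')}$. Hence the conditional potential of $U$ has gradient $\Pi\nabla\psi(X)$, and its marginal potential has gradient $\mathbf E[\Pi\nabla\psi(X)\mid U]$. If $v_1,\dots,v_k$ is an orthonormal basis of $L$, then

$$\mathcal D:=J(U\mid U')-J(U)=\sum_{j=1}^k\mathbf E\operatorname{Var}\big(\partial_{v_j}\psi(X)\mid U\big).$$

By (4) and (9), $J(U^s)\le J(U)$ and $J(U^s\mid U')\ge J(U\mid U')-4ks$. The mutual information $h(U^t)-h(U^t\mid U')$ is nonnegative, so (4) also gives

$$\mathcal I\ge\frac12\int_0^t\big(J(U^s\mid U')-J(U^s)\big)\,ds\ge\frac{t\mathcal D}2-kt^2 .$$

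Taking $t=\mathcal D/(4k)$ yields $\mathcal I\ge\mathcal D^2/(16k)$.

It remains to show that $\mathcal D\ge ck$. Given $U$, the point $X$ has density proportional to $e^{-\psi}$ on $U+L'$. Let $\nabla'$ and $\Delta'$ be the gradient and Laplacian along this affine space, and let $\mathcal L=\Delta'-\langle\nabla'\psi,\nabla'\,\cdot\,\rangle$. For $\varphi=\partial_{v_j}\psi$, integration by parts and (9) give

$$\mathbf E|\nabla'\varphi|^2=-\mathbf E\big[(\varphi-\mathbf E[\varphi\mid U])\,\mathcal L\varphi\big],$$

$$\mathbf E(\mathcal L\varphi)^2=\mathbf E\big[\|\nabla'^2\varphi\|_F^2+\langle\nabla'^2\psi\,\nabla'\varphi,\nabla'\varphi\rangle\big]\le C .$$

Sum the first identity over $j$ and apply the Cauchy–Schwarz inequality. This gives $\mathbf E\|M(X)\|_F^2\le\sqrt{Ck\mathcal D}$, and Lemma 4 implies that $\mathcal D\ge ck$. ■

**Proof.[Theorem 7]** Write $h=h(X)$. By Theorem 3, there is an absolute $\kappa$ such that $|\log\rho(X)+h|\le\kappa\sqrt n$ with probability at least $1/2$. The convex body $K=\{x\mid\rho(x)\ge e^{-h-\kappa\sqrt n}\}$ does not depend on $P$, and

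$$\tfrac12e^{h-\kappa\sqrt n}\le\operatorname{vol}K\le e^{h+\kappa\sqrt n}.$$

The uniform density on $K$ is therefore at most $2e^{2\kappa\sqrt n}\rho$. If $Z$ is the child of two independent parents with density $\rho$, it follows that

$$p(K,P)\le4e^{4\kappa\sqrt n}\Pr(Z\in K).$$

The vector $Z$ is a sum of independent copies of $U$ and $U'$. Thus it has a log-concave density $q$, and $h(Z)=h+\mathcal I\ge h+c_1k$ by Lemma 5. Applying Theorem 3 to $Z$ gives

$$\begin{aligned}\Pr(Z\in K)&\le\Pr\big(q(Z)>e^{-h-c_1k/2}\big)+e^{-h-c_1k/2}\operatorname{vol}K\\&\le3e^{-ck^2/n}+e^{\kappa\sqrt n-c_1k/2}.\end{aligned}$$

This proves the bound for $K$. Choose a rational polytope $\Omega\subset K$ with at least half the volume of $K$, and apply (3). ■

## 6 Discussion

Our results show how much of the difficulty noted by Hart [8] is due to the choice of coordinates. In a poor basis the probability of a feasible child can be arbitrarily small, even in the plane. Decorrelation gives a guarantee that depends only on $n$ and $k$, regardless of the number or conditioning of the constraints. The remaining loss cannot be removed by any linear change of variables. In the worst case, exchanging one coordinate takes on the order of $\sqrt n$ trials per feasible child, and uniform crossover takes exponentially many.

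The analysis concerns independent uniform parents, so it describes the recommended initial population. It also applies to parents that are uniform in any bounded, full-dimensional convex sublevel set. It does not describe the dependence that selection creates in later generations. The constants in Theorems 6 and 7 are poor, so these theorems should be read as statements about high dimensions.

Two questions remain open. Theorem 4 averages over masks, and we do not know whether a bound of the same form holds for each individual mask in every decorrelating basis. Also, the proof of Theorem 7 does not control the number of constraints, and we do not know whether $O(n)$ constraints are enough to defeat uniform crossover in every basis.
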